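# Identifiable but Out of Reach: The Exact Limits of Observing a Confirmation-Biased User

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns preferences from choices must separate what a user values from what the user misperceives. Biechy, Li, He and Qiu modeled such a user as a Thompson Sampler with distorted rewards, and left open whether a belief-dependent distortion can be identified from actions alone. We answer this question and determine the cost of identification. First, a biased user has the action law of an unbiased one only if the bias acts as a static channel. Second, we characterize what one infinite trajectory reveals. Two users in equilibrium have mutually absolutely continuous action laws when an explicit finite signature agrees, and mutually singular laws otherwise. Confirmation bias is visible on every arm except the user's favorite. Third, for weak linear attenuation, the bias and the true rewards can be estimated at rate $(\log\log T)^{-1/2}$, and both the rate and our constant are optimal. Accuracy $\varepsilon$ therefore takes $\exp\exp\Theta(\varepsilon^{-2})$ passive rounds. In the same model, non-coercive interventions reach it in $O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds.

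## 1 Introduction

Preference learning reads a person's choices as evidence of what is good for them. Confirmation bias undermines this reading, because a person may keep choosing an option whose failures they no longer register. Biechy et al. [1] gave a bandit model of this problem and argued that an observer must intervene to resolve it.

Their evidence comes from two different models. Observation provably fails for a static bias, and intervention provably succeeds for a belief-dependent one. They leave open whether observation also succeeds for the belief-dependent bias. Their results therefore do not settle the comparison: *what can be learned by watching a confirmation-biased user, and how much does intervening add?*

We show that the timing of exploration carries enough information to identify the bias. The logarithm of the wait before a neglected arm is retried encodes its number of perceived successes, up to a logarithmic error. An observer can thus follow the fluctuations of a hidden belief and test whether they reinforce themselves.

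This information arrives very slowly. A neglected arm is tried about $\log T$ times in $T$ rounds, and $n$ trials carry only about $\log n$ units of information on weak self-reinforcement. The favorite arm is tried almost $T$ times, but its fluctuations are too small to leave more than a bounded trace in the actions.

We make four contributions:

- **Classification of Passive Confounds:** With no regularity assumption on the bias, only effectively static distortions reproduce the action law of an unbiased user (Theorem 4.1). This resolves the open question of [1].
- **Single-Trajectory Dichotomy:** We find exactly which features of a smooth bias one trajectory determines (Theorem 4.2). One test detects confirmation bias without knowing the kernel, prior or environment, but no test reliably detects a bias confined to the favorite arm (Corollaries 4.3 and 4.4).
- **Exact Price of Passivity:** Under weak attenuation, the optimal error for the true rewards is of order $(\log\log T)^{-1/2}$, with matching constants (Theorem 4.5).
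- **Doubly Exponential Gain from Intervention:** A protocol that never overrides a choice attains error $\sqrt{\log T/T}$, including on the favorite arm (Theorem 5.2).

## 2 Related Work

**Inferring preferences from learners.** Without assumptions on an agent's irrationality, behavior does not determine rewards [2]. Guo et al. [3] estimate rewards from one run of UCB or successive elimination, given the best mean. For logarithmic-regret learners their rate is $(\log T)^{-1/2}$. Petriconi et al. [4] recover a randomized learner's internal gaps from estimates of its sampling probabilities, and Abdel Sadek et al. [5] study no-regret and Boltzmann learners. In our setting the learner's own estimates converge to the wrong values, so recovering them is not enough.

**Identifying confirmation bias.** Unbiased Bayesian updating can resemble confirmation bias in fitted learning models [6]. The closest work is [1], whose model and zero-reward interventions we use. Its active test separates two user types when the biased type is already nearly certain. It does not estimate rewards.

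**Pathwise behavior of Thompson Sampling.** Halder et al. [7] analyze a Gaussian variant through the waiting times between suboptimal pulls, a device we also use. Han [8] gives precise pull-count asymptotics, and [9] gives limit laws for the conditional error probability in the Beta–Bernoulli case. We need a version that holds for dependent rewards and controls changes of measure.

**Urns with memory.** The perceived rewards of one arm form a generalized urn [10, 11]. The growth rates in Lemma A.1 are of a known type (see [12] for limit theorems), and we include short proofs. Bercu and Laulin [13] showed that the memory parameter of a fully observed diffusive elephant random walk has Fisher information of order $\log n$. That phenomenon supplies one of our two logarithms. Here the urns are hidden, and their centers are unknown.

## 3 Problem Setup

**Environment and Perception.** There are $K\ge2$ Bernoulli arms with means $\mu_k$. The user runs Thompson Sampling with independent $\mathrm{Beta}(\alpha_k,\beta_k)$ priors and updates on *perceived* rewards. We call the posterior mean of an arm its *belief*. At belief $x$, a success on arm $k$ is perceived as a success with probability $u_k(x)$, and a failure is perceived as a success with probability $v_k(x)$. Passive behavior depends only on the *response functions*
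$$f_k=\mu_ku_k+(1-\mu_k)v_k .$$
An unbiased user has $f_k\equiv\mu_k$. *Persistent confirmation* [1] means that $u_k\equiv1$ and $1-v_k(x)\le C(1-x)^p$ for some $p>1$.

Let $Y_{k,n}$ be the perceived reward on the $n$th pull of arm $k$, and set
$$w_{k,n}=\alpha_k+\beta_k+n,\qquad x_{k,n}=\Big(\alpha_k+\sum_{i\le n}Y_{k,i}\Big)\Big/w_{k,n}.$$
Given its past, $Y_{k,n+1}$ is Bernoulli with mean $f_k(x_{k,n})$. The *streams* $(Y_{k,n})_n$ can be sampled independently in advance. A belief is *reachable* if it equals $(\alpha_k+s)/w_{k,n}$ for integers $0\le s\le n$.

**Observer.** The observer sees only the actions $a_1,a_2,\dots$. Their law under a user $M$ is $P_M$. Users being compared share a prior, but none of our estimators needs to know it.

**Definition 3.1 (Equilibrium).** Suppose $0<f_k<1$ on $(0,1)$ for all $k$. A vector $\nu\in(0,1)^K$ with a unique largest coordinate is an *equilibrium* if:

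1. each $f_k$ is smooth near $\nu_k$, with $f_k(\nu_k)=\nu_k$ and $\lambda_k:=f_k'(\nu_k)<1$;
2. the event $E_\nu=\{x_{k,n}\to\nu_k\text{ for all }k\}$ has positive probability.

The arm with the largest $\nu_k$ is the *favorite*. We write $P_{M,\nu}$ for the action law conditional on $E_\nu$.

**Definition 3.2 (Linear Attenuation).** An *attenuating* user has $\mu\in(0,1)^K$, $u_k\equiv1$ and $v_k(x)=\gamma_kx$, with $\gamma_k\in[0,1)$.

This is the equality case of the attenuation condition in [1]. Here $f_k(x)=\mu_k+\lambda_kx$, and the beliefs converge almost surely to $\nu$ (Lemma A.1), where
$$\lambda_k=(1-\mu_k)\gamma_k,\qquad \nu_k=\frac{\mu_k}{1-\lambda_k},\qquad \operatorname{logit}\nu_k=\operatorname{logit}\mu_k-\log(1-\gamma_k).\tag{1}$$

## 4 Theoretical Analysis: Passive Identification

Table 1 shows which result applies to which model.

| Evidence | Bias model | What is identified |
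|---|---|---|
| Exact action law | Arbitrary | Whether perception depends on belief (Thm. 4.1) |
| One infinite trajectory | Smooth, in equilibrium | Exactly the signature (Thm. 4.2) |
| $T$ passive rounds | Weak, shared attenuation | Rewards, to error $(\log\log T)^{-1/2}$ (Thm. 4.5) |
| $T$ active rounds | Any nonzero attenuation | Rewards, to error $\sqrt{\log T/T}$ (Thm. 5.2) |

*Table 1: Summary of results.*

**Identification in Law.** The confound constructed in [1] is essentially the only one.

**Theorem 4.1 (Actions Determine Perception).** *Let the response functions of $M$ take values in a compact subset of $(0,1)$, and let $\tilde M$ be arbitrary. Then $P_M=P_{\tilde M}$ if and only if $f_k=\tilde f_k$ at every reachable belief of every arm.*

*In particular, for each kernel with persistent confirmation there is a finite horizon at which its action laws, over all $\mu\in[0,1]^K$, are disjoint from those of all unbiased users with means in $(0,1)^K$.*

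Proof in Appendix A.1.

The second statement is action identifiability as defined in [1]. Learning a law, however, requires many identical users. We next ask what one user reveals.

**Identification from One User.** Let
$$J(\lambda)=\max\Big\{1,\Big\lfloor\frac1{2(1-\lambda)}\Big\rfloor\Big\}.$$
The *signature* of $(M,\nu)$ consists of $\nu$ and the derivatives $f_k^{(j)}(\nu_k)$, for $1\le j\le J(\lambda_k)$ and every arm $k$ other than the favorite.

**Theorem 4.2 (Single-Trajectory Dichotomy).** *Let $\nu$ and $\tilde\nu$ be equilibria of $M$ and $\tilde M$. If the signatures agree, then $P_{M,\nu}$ and $P_{\tilde M,\tilde\nu}$ are mutually absolutely continuous. Otherwise they are mutually singular.*

Proof in Appendices A.2 and A.3.

On a neglected arm, the slope of the response is always visible. Its curvature becomes visible at $\lambda_k=3/4$, its third derivative at $5/6$, and so on.

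**Corollary 4.3 (A Universal Passive Test).** *There is a measurable set $\mathcal U$ of action sequences with the following properties.*

1. *$P_M(\mathcal U)=1$ for every unbiased user with $\mu\in(0,1)^K$ and a unique best arm.*
2. *Suppose all arms share a kernel with persistent confirmation, where $v$ is continuous, $v<1$ on $[0,1)$, and $v$ is smooth with $v'>0$ outside a finite set. Then $P_M(\mathcal U)=0$ for Lebesgue-almost every $\mu$.*

Proof in Appendix A.4.

This covers the kernel $v(x)=\max\{\gamma x,\,1-C(1-x)^p\}$ simulated in [1]. Since $\mathcal U$ is one fixed set, it also separates any population of users from part 1 from any population from part 2.

**Corollary 4.4 (The Blind Spot).** *Let a user attenuate only arm 1, strongly enough that $\nu_1>\max_{k\ge2}\mu_k$. No sequence of passive tests distinguishes this user, with both error probabilities tending to zero, from the unbiased user with means $(\nu_1,\mu_2,\dots,\mu_K)$.*

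Indeed, the two signatures agree. By (1), arm 1 may be the worst arm for the first user, while it is the best for the second.

**The Price of Passivity.** If all arms share one attenuation strength, the signature determines every true reward. We now give the exact speed.

**Theorem 4.5 (Exact Passive Rate).** *Let $\gamma_k=\gamma$ for all $k$, let arm 1 be uniquely best, and assume all $\lambda_k<1/2$, which holds whenever $\gamma\le1/2$. Put*
$$L=\log\log T,\qquad I=\sum_{k\ge2}\frac{(1-\mu_k)^2(1-\lambda_k)^2}{1-2\lambda_k}.$$

*(a) There are estimators, computed from $a_1,\dots,a_T$ alone, such that for every arm $k$,*
$$\sqrt{IL}\;\frac{\hat\gamma-\gamma}{1-\gamma}\Rightarrow N(0,1),\qquad \sqrt{IL}\;\frac{\hat\mu_k-\mu_k}{\mu_k(1-\mu_k)}\Rightarrow N(0,1).$$

*(b) Suppose $\gamma>0$. Let $M_h$ have attenuation $\gamma_h=\gamma+h/\sqrt L$ and the same $\nu$. For every passive estimator and every $z>0$,*
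$$\sup_{H>0}\ \liminf_{T\to\infty}\ \sup_{|h|\le H}P_{M_h}\Big(\sqrt{IL}\;\frac{|\hat\gamma-\gamma_h|}{1-\gamma}>z\Big)\ge2\Phi(-z),$$
*where $\Phi$ is the standard normal distribution function. The same bound holds for estimating each true mean, with $\mu_k(1-\mu_k)$ in the denominator.*

Proof in Appendix A.5.

## 5 Active Interventions and Identification

An active observer may *zero* a pull, which replaces its objective reward by a failure. Our protocol lets a belief recover, then measures how long it takes to push that belief back to its previous level. The user's own switch to another arm signals the return.

**Definition 5.1 (Return-Time Protocol).** Fix a scale $n$.

1. **Warm-up.** Zero a pull exactly when that arm has already been pulled at least $n$ times. Stop when every arm has at least $n$ pulls.
2. For each arm $k$ in turn, and for $i=0,1,2,3$:
   - **Hold.** Wait until the pull count of $k$ is multiplied by $2^{\max(i,1)}$. Zero all other arms, and zero $k$ only if $i=0$.
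   - **Descent.** Zero all arms until the user first chooses an arm other than $k$. Record $\tau_{k,i}$, the logarithm of the factor by which the count of $k$ grew during this descent.
3. **Finish.** Zero all arms until each has been chosen again.

**Theorem 5.2 (Active Recovery).** *For every attenuating user, with arbitrary unknown $\gamma_1,\dots,\gamma_K$, the protocol ends after $O_P(n)$ rounds. Its action record yields every $\gamma_k$ and every ratio $\mu_j/\mu_k$ with error $O_P(\sqrt{\log n/n})$. If some $\gamma_k>0$, it also yields every $\mu_k$ with this error.*

Proof in Appendix A.6.

The rate for the rewards is optimal up to the logarithm, since even direct observation of $n$ objective rewards leaves error of order $n^{-1/2}$. The protocol also resolves the blind spot of Corollary 4.4.

## 6 Discussion

**Observation versus intervention.** Belief-dependent bias is passively identifiable, so the impossibility theorem of [1] does not extend to it. The case for intervention nevertheless holds within a single model. For a weak shared attenuation, intervention reduces a doubly exponential cost to a nearly quadratic one. For attenuation confined to the favorite arm, it recovers preferences that no passive record of one user determines.

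**Limits of the results.** All results assume exact Beta–Bernoulli Thompson Sampling. The rates are asymptotic and concern linear attenuation. We have not determined the passive rate when some $\lambda_k\ge1/2$, although Theorem 4.2 covers that range.

**Cost to the user.** The protocol withholds many rewards, and its constants grow quickly with $K$. It establishes a statistical separation. Any use with people would require consent and a much smaller burden.

## A Proofs

Besides standard martingale theory, we use the following facts.

- **(F1)** A posterior draw from an arm with $n$ pulls differs from its belief by more than $\delta$ with probability at most $2e^{-2n\delta^2}$ [14].
- **(F2)** Consider two laws on finite-alphabet sequences with strictly positive one-step conditional probabilities $p_n,\tilde p_n$. Their restrictions to $\{\sum_n\sum_a(\sqrt{p_n(a)}-\sqrt{\tilde p_n(a)})^2<\infty\}$ are mutually absolutely continuous (Kabanov–Liptser–Shiryaev; [15, VII.6]).
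- **(F3)** Suppose $\log(dQ_h/dQ_0)=h\Delta_T-h^2\mathcal I/2+o_P(1)$ for every real $h$, with $\Delta_T\Rightarrow N(0,\mathcal I)$ under $Q_0$. Then $Q_h$ is contiguous to $Q_0$, and every possibly randomized estimator satisfies $\sup_{F\text{ finite}}\liminf_T\max_{h\in F}Q_h(\sqrt{\mathcal I}\,|\hat h-h|>z)\ge2\Phi(-z)$ (Hájek–Le Cam; [16, §§3.10–3.11]).
- **(F4)** A real exponential sum has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes when ordered by exponent [17, Part V].
- **(F5)** If $f_k$ is continuous with finitely many fixed points, then $x_{k,n}$ converges almost surely to one of them ([10]; [11, §2.4]).

We write $N_k(t)$ for the number of pulls of $k$ before round $t$, $\theta_k$ for its current Thompson draw, and $\mathrm{kl}$ for Bernoulli relative entropy. Positive constants $c,C$ may change between lines. Constants in almost sure $O(\cdot)$ bounds may be random.

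### A.1 Proof of Theorem 4.1

Sufficiency is immediate. For necessity, fix arms $j\ne k$. Let $A_m=\{a_1=\dots=a_m=j\}$, and let $\rho_m,\tilde\rho_m$ be the conditional laws of $x_{j,m}$ given $A_m$ under the two users. Given $A_m$, stream $k$ keeps its original law and is independent of stream $j$.

Suppose arm $j$ draws the value $x$, arm $k$ has $s$ successes in $n$ pulls, and all other arms are unpulled. Let $H_{n,s}(x)$ and $D_{n,s}(x)$ be the probabilities that $j$ and $k$, respectively, are chosen. Both are continuous on $[0,1]$ and positive on $(0,1)$. The function $H=H_{0,0}$ is an increasing homeomorphism of $[0,1]$. For $0<x<1$, $H_{n,s}(x)$ is strictly decreasing in $s$.

**Some limit point of $\rho_m$ charges $(0,1)$.** During any fixed number of rounds after round $m$, the draws of arm $j$ equal $x_{j,m}+o_P(1)$. Hence $p_m=P_M(A_{m+1}\mid A_m)$ satisfies
$$p_m(1-p_{m+1})=\int H(1-H)\,d\rho_m+o(1).$$
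If all limit points were supported on $\{0,1\}$, this would tend to zero. For $\epsilon<1/2$ and large $m$, $p_m\ge\epsilon$ would then imply $p_{m+1}>1-\epsilon$. Thus $p_m\to0$ or $p_m\to1$.

Both cases contradict the bounds $e^{-Cm}\le P_M(A_m)\le e^{-cm}$, valid for large $m$. For the lower bound, stream $j$ starts with $m$ ones with probability at least $(\inf f_j)^m$, and along that stream the chance of choosing $j$ increases. For the upper bound, $\sup f_j<1$, so outside an exponentially unlikely event the first $\lfloor m/2\rfloor$ entries contain at least $cm$ zeros. The belief then stays bounded away from 1 between pulls $m/2$ and $m$. By Markov's inequality, each of those rounds has a switching probability bounded below.

**Reading stream $k$.** Choose a subsequence with $\rho_m\to\rho$, $\tilde\rho_m\to\tilde\rho$ and $\rho((0,1))>0$. Given $A_m$, the probability that the next actions form the word $j^{g_0}kj^{g_1}\cdots kj^{g_n}$ converges to
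$$\int H(x)^{g_0}\sum_{y\in\{0,1\}^n}Q(y)\prod_{i=1}^nD_{i-1,s_{i-1}}(x)\,H_{i,s_i}(x)^{g_i}\;\rho(dx).$$
Here $Q$ is the law of the first $n$ entries of stream $k$, and $s_i=y_1+\dots+y_i$. The same number is obtained from $\tilde Q$ and $\tilde\rho$.

Polynomials in $H$ are dense in $C[0,1]$. Taking $n=0$ therefore gives $\rho=\tilde\rho$, and varying $g_0$ shows that the inner sums agree $\rho$-almost everywhere. There are countably many words, so all these sums agree at some common $x\in(0,1)$.

At that $x$, the maps $(g_1,\dots,g_n)\mapsto\prod_iH_{i,s_i}(x)^{g_i}$ are distinct characters of $\mathbb N_0^n$ for distinct $y$. They are therefore linearly independent, which gives $Q=\tilde Q$ for every $n$. Since $Q$ has full support, $f_k=\tilde f_k$ at all reachable beliefs.

**Finite horizon.** Persistent confirmation forces the response to tend to 1 as $x\to1$. It thus differs at some reachable belief from any constant $\nu_k<1$. For a fixed kernel, equality of the biased and unbiased laws up to time $T$ is a polynomial condition on $(\mu,\nu)$. These algebraic sets decrease with $T$, so they stabilize by Hilbert's basis theorem. Their intersection misses $[0,1]^K\times(0,1)^K$, and hence one of them does. $\square$

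### A.2 Streams and waiting times

Consider one stream and drop its index. Let $\nu\in(0,1)$ be a fixed point near which $f$ is smooth, with any slope $\lambda$. Set $\sigma^2=\nu(1-\nu)$, $e_n=x_n-\nu$, $\xi_{n+1}=Y_{n+1}-f(x_n)$, and
$$G_n=\sum_{i\le n}\xi_i,\qquad V_n=\sum_{i<n}e_i^2,\qquad \Xi_n=\sum_{i<n}e_i\xi_{i+1}.$$

**Lemma A.1.** *Almost surely on $\{e_n\to0\}$, the following hold.*

*(a) $V_n\to\infty$ and $w_ne_n^2=(2\lambda-1+o(1))V_n+\sigma^2\log n$.*

*(b) If $\lambda<1$, then $e_n=O(n^{-\eta})$ for every $\eta<\min(1/2,1-\lambda)$.*

*(c) If $\lambda<1/2$, then $e_n=O(\sqrt{\log\log n/n})$ and*
$$(1-2\lambda)V_n=\sigma^2\log n+2\Xi_n+O(\log\log n),\qquad V_n\sim\frac{\sigma^2\log n}{1-2\lambda}.\tag{2}$$

*(d) If $1/2<\lambda<1$, then $n^{1-\lambda}e_n$ has a finite nonzero limit.*

*The event $\{e_n\to0\}$ is null if $\lambda>1$. It has probability one if $f$ is affine with $0\le\lambda<1$.*

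*Proof.* Put $\Delta=Y_{n+1}-\nu$. Then $w_{n+1}e_{n+1}=w_ne_n+\Delta$ and $\Delta^2=\sigma^2+(1-2\nu)\Delta$, so
$$w_{n+1}e_{n+1}^2-w_ne_n^2=\frac{w_n}{w_{n+1}}(2e_n\Delta-e_n^2)+\frac{\sigma^2+(1-2\nu)\Delta}{w_{n+1}}.$$
Substitute $\Delta=\lambda e_n+\xi_{n+1}+O(e_n^2)$ and sum. Since $\sum\xi_i/w_i$ converges,
$$w_ne_n^2=(2\lambda-1)V_n+\sigma^2\log n+2\Xi_n+O\Big(1+\sum_{i<n}\big(|e_i|^3+|e_i|/w_i\big)\Big).\tag{3}$$
By Cauchy–Schwarz, $\sum_{i<n}|e_i|/w_i=O(\sqrt{V_n})$. If $V_\infty<\infty$, then $\Xi_n$ converges and (3) gives $e_n^2\sim\sigma^2\log n/n$, a contradiction. So $V_n\to\infty$, and $\Xi_n=o(V_n)$ by the martingale strong law. This proves (a).

Write $f(x_n)-\nu=\ell_ne_n$ with $\ell_n=\lambda+O(|e_n|)$, and let $U_n=w_ne_n-G_n$. Then
$$U_{n+1}=(1+\ell_n/w_n)U_n+\ell_nG_n/w_n.\tag{4}$$
For any $l>\max(\lambda,0)$, iteration gives $U_n=O\big(n^l(1+\sum_{i\le n}i^{-l-1}|G_i|)\big)$. The maximal Azuma inequality on dyadic blocks gives $G_n=O(\sqrt{n\log\log n})$. This proves (b) and the first claim of (c), and (2) follows from (3). For affine $f$ we have $\ell_n\equiv\lambda$, so the same bound proves $e_n\to0$.

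If $\lambda>1/2$, part (a) gives $V_{n+1}/V_n\ge1+(2\lambda-1-o(1))/n$. Thus $V_n\ge n^{2\lambda-1-o(1)}$, and (a) again gives $|e_n|\ge n^{\lambda-1-o(1)}$. This is impossible for $\lambda>1$. For $\lambda<1$ it makes $G_n/U_n$ polynomially small. Then (4) gives $U_{n+1}/U_n=1+\lambda/n+O(n^{-1-c})$, which proves (d). $\square$

Now fix deterministic streams $y=(y_1,\dots,y_K)$ whose beliefs converge to $\nu\in(0,1)^K$, with favorite arm 1. Let $\mathcal Y(B,\eta)$ be the set of streams for arm 1 with $|x_{1,n}-\nu_1|\le Bn^{-\eta}$ for all $n\ge1$. Call $y_1$ *admissible* if it lies in such a set for some $B,\eta>0$.

Let $P_y$ be the action law given $y$, and let $\pi_t^y$ be the conditional law of $a_t$ given the earlier actions. Define $\pi_t^\circ$ in the same way, with the draw of arm 1 replaced by the constant $\nu_1$. It does not depend on $y_1$. Finally, let $W_{k,n}=\#\{t:N_k(t)=n\}$ be the wait between pulls $n$ and $n+1$ of arm $k$.

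**Lemma A.2.** *If $y_1$ is admissible, then $P_y$-almost surely every arm is pulled infinitely often, and for $k\ge2$,*
$$\log W_{k,n}=w_{k,n}\,\mathrm{kl}(x_{k,n},\nu_1)+O(\log n).\tag{5}$$
*In particular, $N_k(t)\sim\log t/\mathrm{kl}(\nu_k,\nu_1)$. Moreover, for all $B,\eta>0$, almost surely*
$$\sum_t\ \sup_{y_1'\in\mathcal Y(B,\eta)}\big\|\pi_t^{(y_1',y_2,\dots,y_K)}-\pi_t^\circ\big\|_1<\infty.\tag{6}$$

*Proof.* **Beta tails.** For $k\ge2$, let $q_{k,n}=P(\theta_k>\nu_1)$ after $n$ pulls. By Stirling's formula, the density of $\theta_k$ at $\nu_1$ is $\Theta(\sqrt n)\exp(-w_{k,n}\mathrm{kl}(x_{k,n},\nu_1))$. Its logarithmic derivative near $\nu_1$ is $O(n)$, and for large $n$ it decreases on $[\nu_1,1)$. So $q_{k,n}$ lies between $c/n$ times this density value and the value itself. Consequently,
$$-\log q_{k,n}=w_{k,n}\mathrm{kl}(x_{k,n},\nu_1)+O(\log n),\qquad P(|\theta_k-\nu_1|\le n^{-4})=O(n^{-3}q_{k,n}).\tag{7}$$

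**From probabilities to waits.** Let $R_n\in(0,1)$ be deterministic. If eventually $\pi^y_t(k)\le R_{N_k(t)}$, then eventually $W_{k,n}\ge n^{-2}/R_n$. If eventually $\pi_t^y(k)\ge R_{N_k(t)}$, then eventually $W_{k,n}\le n/R_n$. Indeed, the probability that the hypothesis holds throughout wait $n$ while the conclusion fails is at most $n^{-2}$ in the first case and $e^{1-n}$ in the second. Both implications follow almost surely by Borel–Cantelli.

**Exploration is sparse.** All beliefs are at most $1-c$, so each draw is below $1-c/2$ with probability bounded below. An arm that was never pulled again would thus keep a selection probability bounded below. Hence every arm is pulled infinitely often. All posteriors then concentrate, so $\pi_t^y(1)\to1$ and $N_1(t)\sim t$. Applying (F1) at a threshold between $\nu_k$ and $\nu_1$ gives $\pi_t^y(k)\le e^{-cN_k(t)}$ eventually. Therefore $W_{k,n}\ge n^{-2}e^{cn}$ eventually, and $N_k(t)=O(\log t)$.

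**Replacing the favorite by a constant.** Put $n=N_k(t)$. Replacing $\theta_1$ by $\nu_1$ changes whether $k$ is chosen only if $\theta_k$ lies between them. Since $n=O(\log t)$, (F1) gives $P(|\theta_1-\nu_1|>n^{-4})\le e^{-\sqrt t}$ for large $t$, uniformly over $y_1'\in\mathcal Y(B,\eta)$. Writing $y'=(y_1',y_2,\dots,y_K)$, we get from (7)
$$|\pi_t^{y'}(k)-\pi_t^\circ(k)|\le e^{-\sqrt t}+Cn^{-3}q_{k,n}.\tag{8}$$
Also $\pi_t^\circ(k)\sim q_{k,n}$, because each other arm $j\ge2$ exceeds $\nu_1$ with vanishing probability. As $q_{k,n}\ge t^{-C}$, it follows that $\pi_t^y(k)\sim q_{k,n}$. Hence $1/(2n^2)\le q_{k,n}W_{k,n}\le2n$ eventually, which gives (5). Summing (8) over $t$ gives (6), since $\sum_nn^{-3}q_{k,n}W_{k,n}<\infty$. $\square$

### A.3 Proof of Theorem 4.2

Conditional on $E_\nu$, the streams remain independent, and Lemma A.2 applies by Lemma A.1(b). The favorite is the arm with limiting frequency one. Label it 1, fix $k\ge2$, and use the notation of Lemma A.1 for stream $k$. Put
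$$Z_n=\log W_{k,n},\quad \psi=\mathrm{kl}(\cdot,\nu_1),\quad d=\psi(\nu_k),\quad \kappa=\psi'(\nu_k)<0,\quad s=|\kappa|\sigma.$$

**Step 1: recovering $d$ and $s$.** By (5),
$$Z_n/n=d+\kappa e_n+O(e_n^2+\log n/n).\tag{9}$$
Since $x_{n+1}-x_n=(Y_{n+1}-x_n)/w_{n+1}$, Taylor's formula gives
$$w_{n+1}\psi(x_{n+1})-w_n\psi(x_n)=d+\kappa\xi_{n+1}+O(n^{-\eta}).$$
Divide $[n/2,n]$ into consecutive blocks $[i,i+b]$ of length $b=\lceil\log^4n\rceil$, discarding any remainder. On each block,
$$Z_{i+b}-Z_i-bZ_n/n=\kappa(G_{i+b}-G_i)+O(\log n).$$
Let $\hat s_n^2$ be the average over blocks of the squared left side, divided by $b$.

The variables $(G_{i+b}-G_i)^2/b$ lie in $[0,b]$ and have conditional means $\sigma^2+O(|e_i|+b/n)$. By Azuma's inequality and Borel–Cantelli, their average is within $O(n^{-1/4})$ of the average of these means. The triangle inequality for root mean squares now gives $\hat s_n=s+O(1/\log n)$ almost surely.

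**Step 2: recovering $\nu_k$ and $\nu_1$.** For $Y\sim\mathrm{Bernoulli}(\nu_k)$, the log-likelihood ratio of $\nu_k$ against $\nu_1$ is $d+\kappa(Y-\nu_k)$. The exponential of its negative has mean one. With $\zeta=\sqrt{(1-\nu_k)/\nu_k}$, this says
$$e^d=\frac{e^{s\zeta}+\zeta^2e^{-s/\zeta}}{1+\zeta^2}.$$
Set $m=s(\zeta+1/\zeta)$. The derivative of the right side in $\zeta$, at fixed $s$, is
$$\frac{\zeta\,(e^{s\zeta}+e^{-s/\zeta})}{(1+\zeta^2)^2}\,\big(m-2\tanh(m/2)\big)>0.$$
So $(d,s)$ determines $\nu_k$ uniquely and smoothly, and $\operatorname{logit}\nu_1=\operatorname{logit}\nu_k+s/\sigma$. The first $n$ waits therefore give both $\nu_k$ and $\nu_1$ with almost sure error $O(1/\log n)$.

**Step 3: recovering the slope.** Put $\bar e_n=Z_n/n-d$. By (9),
$$\bar e_n^2=\kappa^2e_n^2(1+O(n^{-\eta}))+O(n^{-1-\eta/2}).$$
With Lemma A.1(a), this gives $\sum_{1\le i<n}\bar e_i^2\sim\kappa^2V_n$ and $n\bar e_n^2=\kappa^2w_ne_n^2+o(V_n)$. Therefore
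$$\lambda_k=\frac12+\lim_{n\to\infty}\frac{n\bar e_n^2-s^2\log n}{2\sum_{1\le i<n}\bar e_i^2}.\tag{10}$$
Steps 1–3 prove singularity whenever $\nu\ne\tilde\nu$ or a non-favorite slope differs.

**Step 4: higher derivatives.** Suppose those quantities agree, but the derivatives of $f_k$ and $\tilde f_k$ first differ at an order $j$ with $2\le j\le J(\lambda_k)$. Then $\lambda_k\ge3/4$ and $j(1-\lambda_k)\le1/2$.

Invert $\psi$ on $(0,\nu_1)$ and set $\hat x_n=\psi^{-1}(Z_n/n)$, taking $1/2$ when this is undefined. By (5), $\hat x_n=x_n+O(\log n/n)$ under either user. Consider the action statistic
$$S_n=\sum_{1\le i<n}i^{-1/2}\big(w_{i+1}\hat x_{i+1}-w_i\hat x_i-f_k(\hat x_i)\big).$$
Summation by parts gives $S_n=\sum_{1\le i<n}i^{-1/2}(Y_{i+1}-f_k(x_i))+O(1)$. Under $M$, the sum is a martingale with variance $O(\log n)$, so $S_n=o(\log n)$ almost surely. Under $\tilde M$ there is an additional drift. By Lemma A.1(d), its $i$th term is asymptotic to a nonzero multiple of $i^{-1/2-j(1-\lambda_k)}$. Hence $\liminf|S_n|/\log n>0$, and the laws are singular.

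**Step 5: equal signatures.** For $k\ge2$, with $J=J(\lambda_k)$, we have $(f_k-\tilde f_k)(x_n)=O(|e_n|^{J+1})$. Since $2(J+1)\min(1/2,1-\lambda_k)>1$, Lemma A.1(b) makes these differences square-summable on $E_\nu$ under both users. By (F2), the conditional laws of $(y_2,\dots,y_K)$ are mutually absolutely continuous.

For fixed $(y_2,\dots,y_K)$, (6) and (F2) show that all laws $P_y$ with admissible $y_1$ have the same null sets. Under both conditioned users, $y_1$ is almost surely admissible. Integrating over the streams shows that $P_{M,\nu}$ and $P_{\tilde M,\nu}$ have the same null sets. $\square$

### A.4 Proof of Corollary 4.3

Let $\mathcal U$ consist of the sequences in which all arms but one have a finite positive limit of $\log W_{k,n}/n$, and in which Step 1 and (10) return $\lambda_k=0$ for each of those arms. Part 1 follows from Appendix A.3.

For part 2, put $m(x)=(x-v(x))/(1-v(x))$, so that $f_k(x)-x=(1-v(x))(\mu_k-m(x))$ on $[0,1)$. By Sard's theorem, almost every $\mu$ has distinct coordinates that are regular values of $m$ and avoid the images of the exceptional points. Also $f_k(x)>x$ near 0 and just below 1. So each $f_k$ has finitely many fixed points, no interior one has slope 1, and no two arms share an interior one.

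By (F5) and Lemma A.1, each belief converges either to 1 or to an interior fixed point with $0<\lambda_k<1$. If all limits are interior, (10) excludes $\mathcal U$.

Suppose instead that some belief tends to 1. We first show that this stream has finitely many zeros. Let $b_n=w_n(1-x_n)$ be its second Beta parameter. The process
$$b_n\Big/\prod_{i<n}\Big(1+\frac{1-f(x_i)}{b_i}\Big)$$
is a nonnegative martingale. On $\{x_n\to1\}$, persistent confirmation makes the factors $1+o(1/i)$, so $b_n=n^{o(1)}$. Then $\sum_n(1-f(x_n))\le C\sum_n(b_n/w_n)^p<\infty$, and conditional Borel–Cantelli proves the claim.

Assume also that the trajectory lies in $\mathcal U$, with exceptional arm 1. Then $N_1(t)\sim t$ and $N_k(t)=\Theta(\log t)$ for $k\ge2$. All posteriors concentrate, so the belief of arm 1 must tend to 1. Thus eventually $1-\theta_1\sim\mathrm{Beta}(b_\infty,(1+o(1))t)$ for a finite $b_\infty$. There are two cases.

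- Some arm $k\ge2$ always has second Beta parameter at most 1. Then $P(\theta_k>1-1/t)\ge c\log t/t$ and $P(\theta_1<1-1/t)\ge c$. This forces at least $c\log^2t$ pulls outside arm 1.
- All those parameters are eventually at least some $b>1$. Then $P(\theta_k>1-z)=O((z\log t)^b)$, so $P(\theta_k>\theta_1)=O((\log t/t)^b)$. This allows only finitely many pulls outside arm 1.

Both conclusions, obtained from Lévy's extension of Borel–Cantelli, contradict $N_k(t)=\Theta(\log t)$. $\square$

### A.5 Proof of Theorem 4.5

Use $(\nu,\gamma)$ as parameters. By (1), $\gamma=\lambda_k/(1-\nu_k+\lambda_k\nu_k)$. At fixed $\nu$,
$$\dot\lambda_k:=\frac{\partial\lambda_k}{\partial\gamma}=\frac{(1-\mu_k)(1-\lambda_k)}{1-\gamma},\qquad \frac{\partial\mu_k}{\partial\gamma}=-\frac{\mu_k(1-\mu_k)}{1-\gamma}.\tag{11}$$
Set $\mathcal I=\sum_{k\ge2}\dot\lambda_k^2/(1-2\lambda_k)=I/(1-\gamma)^2$. For each stream, (2) and the martingale central limit theorem give
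$$\Xi_n/\sqrt{\log n}\Rightarrow N\big(0,\ \sigma^4/(1-2\lambda)\big).\tag{12}$$
These limits are independent across arms.

**Upper bound.** Let $n=\lfloor\log T/L\rfloor$ and $m=\lfloor n/\log n\rfloor$, so $\log m\sim L$. Almost surely for large $T$, arm 1 is the most pulled arm and $Z_1,\dots,Z_n$ have been observed for every other arm. For $k\ge2$, define
$$\hat\lambda_k=\frac12-\frac{\hat s_n^2\log m}{2A},\qquad A=\sum_{1\le i<m}\Big(\frac{Z_i}i-\frac{Z_n}n\Big)^2.$$
By (9) and Lemma A.1(c), $\sum_{1\le i<m}\bar e_i^2=\kappa^2V_m+O(1)$. Centering at $Z_n/n$ in place of $d$ changes this by at most
$$2|\bar e_n|\sum_{1\le i<m}|\bar e_i|+m\bar e_n^2=O\big(\sqrt{m/n}\,\log\log n\big)=o(1).$$
Thus $A=\kappa^2V_m+O(1)$. Using $\hat s_n^2=\kappa^2\sigma^2+O(1/\log n)$ and (2), we obtain
$$\hat\lambda_k-\lambda_k=\Xi_m/V_m+O(\log L/L).$$
By (12), $\sqrt L(\hat\lambda_k-\lambda_k)\Rightarrow N(0,1-2\lambda_k)$, with independent limits.

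Step 2 of Appendix A.3 estimates $\nu$ with the negligible error $O(1/L)$. Each arm $k\ge2$ therefore gives an estimate of $\gamma$ with asymptotic variance $(1-2\lambda_k)/(\dot\lambda_k^2L)$. Their average with plug-in inverse-variance weights has asymptotic variance $1/(\mathcal IL)$. Define $\hat\mu$ from $(\hat\nu,\hat\gamma)$ by (1). The delta method and (11) prove (a).

**Lower bound: the neglected arms.** Now let $n=\lceil L\log T\rceil$, so $\log n\sim L$. Let $X$ list the first $n$ entries of streams $2,\dots,K$, with law $Q_h$ under $M_h$. The response of arm $k$ changes by $\delta_k(x-\nu_k)$, where $\delta_k\sim h\dot\lambda_k/\sqrt L$. Its log-likelihood ratio is
$$\sum_{i<n}\log\Big(1+\frac{\delta_ke_i\xi_{i+1}}{f_k(x_i)(1-f_k(x_i))}\Big)=\frac{\delta_k\Xi_n}{\sigma^2}-\frac{\delta_k^2V_n}{2\sigma^2}+o_P(1).$$
The expansion uses that $f_k$ is bounded away from 0 and 1, and that $\sum|e_i|^3<\infty$. By (2) and (12), the family $Q_h$ satisfies (F3) with information $\mathcal I$.

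**Lower bound: the favorite adds nothing.** Fix $h$ and convergent streams $y_2,\dots,y_K$. We claim that changing only the law of stream 1, from $M_0$ to $M_h$, changes the law of the entire action sequence by $o(1)$ in total variation.

Couple the two versions $y_1,y_1'$ using common uniform variables, and fix $\epsilon>0$. By Azuma's inequality, for large $B'$ both martingales satisfy $|G_i|\le B'i^{3/4}$ for all $i$ with probability at least $1-\epsilon$. Both slopes lie in $[0,1/2]$ for large $T$. So (4) then places both streams in $\mathcal Y(B,1/4)$, with $B$ independent of $T$. For each fixed $t_0$, their first $t_0$ entries agree with probability tending to one.

By (6), we can choose $t_0$ so that, for large $T$,
$$\sum_t\|\pi_t^y-\pi_t^{y'}\|_1\le\epsilon$$
with probability at least $1-3\epsilon$ along the trajectory generated by $y$. Couple the actions maximally at each round, stopping before the predictable partial sum exceeds $\epsilon$. The probability of a disagreement before stopping is at most $\epsilon$. The total variation distance is therefore at most $4\epsilon$, proving the claim.

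**Conclusion.** Let $R_h(X,\cdot)$ be the conditional law of $(a_1,\dots,a_T)$ given $X$ under $M_h$, with the output replaced by a symbol $\dagger$ if some arm $k\ge2$ is pulled $n$ times. Lemma A.2 and the claim give
$$R_0(X,\{\dagger\})\to0,\qquad\|R_h(X,\cdot)-R_0(X,\cdot)\|_{\rm TV}\to0$$
in $Q_0$-probability. By contiguity, both limits also hold under $Q_h$.

Up to vanishing total variation, the actions under $M_h$ can thus be simulated from $X\sim Q_h$ by the kernel $R_0$, which does not depend on $h$. Every passive estimator is therefore asymptotically a randomized estimator based on $X$. Applying (F3) proves (b) for $\gamma$, and (11) gives it for each $\mu_k$. $\square$

### A.6 Proof of Theorem 5.2

Put $\delta=2\sqrt{\log n/n}$, $\phi_k=1-\lambda_k$ and $\omega_k=1-\gamma_k$. A zeroed pull has response $\gamma_kx$. Let $G_{k,i}$ be the martingale obtained by centering each perceived reward of arm $k$ at its actual conditional mean.

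**A good event.** Fix a confidence level below one. For some $c_0>0$ and all large $n$, the following hold together with at least that probability during the first $n^2$ rounds:

- every draw from an arm with at least $n$ pulls is within $\delta$ of its belief;
- $|G_{k,i}|\le2\sqrt{i\log n}$ for all $k$ and $i$;
- $x_{k,i}\ge c_0$ for $i\le n$, and $x_{k,n}\le2^{\omega_k/2}\nu_k$.

The first two follow from (F1) and Azuma's inequality. The third holds because the first $n$ pulls are untouched, and an untouched stream has positive beliefs converging to $\nu_k$. We work on this event, and constants below may depend on $c_0$.

Suppose all pulls of $k$ between counts $m$ and $m'$ are treated alike, with $n\le m\le m'$. Solving (4) gives
$$x_{k,m'}=\begin{cases}x_{k,m}(m/m')^{\omega_k}+O(\delta)&\text{if zeroed},\\ \nu_k-(\nu_k-x_{k,m})(m/m')^{\phi_k}+O(\delta)&\text{if untouched.}\end{cases}\tag{13}$$
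The error is uniform in $m,m'$, because $|G_{k,i}|/w_{k,i}\le\delta$ for $i\ge n$, and $\sum_{i\le m'}(m'/i)^l\le m'/(1-l)$ for $0\le l<1$.

**Duration.** During the warm-up, (13) gives a constant $C_0$ such that an arm with $C_0n$ or more pulls draws below $c_0/2$. In each round, some arm has fewer than $n$ pulls. Its belief is at least $c_0$, so it draws above $c_0/2$ with conditional probability at least $c_0/2$. Whenever it does, the chosen arm has fewer than $C_0n$ pulls, which can happen only $O(n)$ times. By Azuma's inequality, the warm-up lasts $O(n)$ rounds outside an event of vanishing probability.

Suppose a later step starts with all counts at most $\Lambda n$. Since $w_{k,i}x_{k,i}$ never decreases, any arm with count at most $8\Lambda n$ has belief at least $c_0/(9\Lambda)$. Such an arm exists throughout the step: arm $k$ in a hold, another arm in a descent, and an arm not yet chosen in the finish. So every chosen arm has belief at least $c_0/(9\Lambda)-2\delta$. By (13), the count of each zeroed arm stays $O(n)$.

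There are $8K+1$ such steps. The protocol therefore lasts $O(n)<n^2$ rounds, and all beliefs stay bounded away from zero.

**The descents return to one level.** Fix $k$ and drop its index from $\phi,\omega,\tau$. Let $z_i$ be its belief at the end of descent $i$, and let $R$ denote the current largest belief among the other arms. A descent ends with a choice of $k$ followed by a different choice. Hence $R=z_i+O(\delta)$ at that time. Arm $k$ is zeroed from its $(n+1)$th pull through descent 0, so $z_0\le2^{-\omega/2}\nu_k+O(\delta)$.

We show by induction that $z_i=z_0+O(\delta)$. During hold $i\ge1$, the belief of $k$ stays above $z_{i-1}-O(\delta)$ by (13). Another arm can be pulled only while its belief is above that level minus $2\delta$, and one pull moves a belief by at most $1/n$. Thus $R\ge z_{i-1}-O(\delta)$ throughout the hold. The other arms are zeroed, so (13) also gives $R\le z_{i-1}+O(\delta)$. The descent changes $R$ only on its last round. Hence $z_i=z_{i-1}+O(\delta)$.

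Put $\rho=\nu_k/z_0$, which lies in a fixed compact subset of $(1,\infty)$. Applying (13) to hold $i$ and descent $i$ gives
$$\tau_i=t_i+O(\delta),\qquad t_i:=\omega^{-1}\log\big(\rho-(\rho-1)2^{-i\phi}\big),\qquad i=1,2,3.\tag{14}$$

**Three return times determine the parameters.** Define
$$F_t(s)=(e^{st_1}-1)(e^{st_3}-e^{st_2})-(e^{st_2}-e^{st_1})^2.$$
With $t_0=0$, the successive differences of $e^{\omega t_i}$ form a geometric progression, so $F_t(\omega)=0$. Also, $F_t$ has a zero of order at least two at $s=0$. Expanding,
$$F_t(s)=e^{st_2}-e^{st_3}-e^{2st_1}+e^{s(t_1+t_2)}+e^{s(t_1+t_3)}-e^{2st_2}.$$
The sequence $t_i$ is strictly increasing and strictly concave, so
$$t_2<\min(t_3,2t_1)\le\max(t_3,2t_1)<t_1+t_2<t_1+t_3<2t_2.$$
There are three sign changes. By (F4), $\omega$ is the only nonzero root, and it is simple.

These strict inequalities persist when $t$ is replaced by the observed $\tau$. By the implicit function theorem and compactness in $\rho$, the unique nonzero root of $F_\tau$ is $\hat\omega=\omega+O(\delta)$. The identities
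$$2^{-\phi}=\frac{e^{\omega t_2}-e^{\omega t_1}}{e^{\omega t_1}-1},\qquad \rho=1+\frac{e^{\omega t_1}-1}{1-2^{-\phi}}$$
then give $\phi$ and $\rho$ with error $O(\delta)$. In particular, we recover $\gamma_k=1-\omega$.

**Recovering the rewards.** In the finish, each arm's belief is within $2\delta$ of the largest belief at that arm's last pull. No belief rises by more than $O(\delta)$ afterwards. All final beliefs therefore equal $z_*+O(\delta)$ for a common $z_*$ bounded away from zero.

Let $m_k$ and $m_k'$ be the counts of arm $k$ after its last descent and at the end of the protocol. By (13), $z_*=(\nu_k/\rho_k)(m_k/m_k')^{\omega_k}+O(\delta)$. Since $\mu_k=\phi_k\nu_k$,
$$\mu_k=z_*\,\phi_k\,\rho_k\,(m_k'/m_k)^{\omega_k}\,(1+O(\delta)).$$
Every factor except $z_*$ has been observed or estimated, so all ratios $\mu_j/\mu_k$ are known to within $O(\delta)$.

Finally, suppose some $\gamma_k>0$. For large $n$, the arm with the largest estimated attenuation has $\gamma_k>0$, and for that arm $\mu_k=(\phi_k-\omega_k)/(1-\omega_k)$. This fixes the common scale to within $O(\delta)$. The confidence level was arbitrary, which proves the theorem. $\square$
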